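\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Lh}{\widehat{L}}

\title{Reconstruction of Markov Random Fields from Samples:\\
Sharp Rates and Faster Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph of a Markov random field records which variables interact directly, and a basic problem is to recover it from independent samples. For general fields on $n$ nodes with maximum degree $d$, Bresler, Mossel and Sly did so with $O(d\eps^{-2}\delta^{-4}\log n)$ samples in time $O(n^{2d+1}\log n)$. Here $\eps$ measures the effect of an edge and $\delta$ is the probability of the configurations on which the effect is seen. Under a weaker non-degeneracy condition, we show that for large $n$
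\[
O\Big(\Big(\frac{\min\{d,\log(1/\delta)\}}{\eps^{2}}+d\Big)\frac{\log n}{\delta}\Big)
\]
samples and time $O(n^{d+1}\log n)$ suffice. We also prove that the first term is necessary. This determines the sample complexity up to an absolute constant whenever $\eps^2d\le\log(1/\delta)$, and shows that in this range it does not grow with the degree once $d$ exceeds $\log(1/\delta)$.

Finally, at the cost of a larger multiple of $\log n$ samples, we lower the exponent of the running time to $O(\sqrt{d\log(1/\eps\delta)})$. All of our results allow cliques of any size, any finite alphabet, and hard constraints.
\end{abstract}

\section{Introduction}
This paper studies how many independent samples, and how much computation, are needed to recover the graph of a Markov random field. We place no restriction on the size of the interacting cliques and no upper bound on the strength of the interactions. In this generality the benchmark is the reconstruction theorem of Bresler, Mossel and Sly \cite[Theorem 3]{BMS}. It assumes that each neighbor of a vertex can shift the conditional law of that vertex by $\eps$, on configurations that have probability $\delta$ even when extended to any $d$ further vertices. It then recovers the graph from $O(d\eps^{-2}\delta^{-4}\log n)$ samples. The lower bound in \cite{BMS} is $\Omega(d\log n)$, which leaves open how the answer depends jointly on $d$, $\eps$ and $\delta$.

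\subsection{Our Results}
We work under a local non-degeneracy condition, which involves only the neighbors of the two ends of an edge and is implied by the condition of \cite{BMS}. Write
\[
t=\min\{d,\log(1/\delta)\}.
\]
Our main result, Theorem~\ref{t:main}, reconstructs the graph for large $n$ from $O((t\eps^{-2}+d)\delta^{-1}\log n)$ samples in time $O(n^{d+1}\log n)$. Theorem~\ref{t:lower} shows that $\Omega(t\eps^{-2}\delta^{-1}\log n)$ samples are needed. Thus, when $\eps^2d\le\log(1/\delta)$, the sample complexity is
\[
\Theta\Big(\frac{\min\{d,\log(1/\delta)\}\,\log n}{\eps^2\delta}\Big)
\]
with absolute constants (Corollary~\ref{c:rate}). This range covers both families of examples in \cite{BMS}: models with $\delta$ exponentially small in $d$, and the hardcore model with fugacity of order $1/d$. For a class of dilute models with arbitrary cliques (Proposition~\ref{p:dilute}), the bound drops from order $d^7\log n$ to $d^2\log d\,\log n$.

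Replacing $\delta^{-4}$ by $\delta^{-1}$ under the original condition only takes a more careful use of concentration. We do this in Theorem~\ref{t:scan}, which holds for every $n$. The main point of Theorem~\ref{t:main} is the replacement of $d$ by $t$. A vertex has about $n^d$ candidate neighborhoods, and a candidate that misses every true neighbor may lose only $\eps^2\delta$ in log-likelihood per sample. A factor $d$ therefore looks unavoidable. We show, however, that a candidate can miss many neighbors at small loss only if those neighbors depend on one another. In that case they can all be located from a few of them.

In Theorem~\ref{t:fast} we trade samples for time. For any integer $\kappa$ up to a constant times $\sqrt{d/\log(1/\eps\delta)}$, the graph can be found in time $O(n^{d/\kappa+1}\log n)$ from $(\eps\delta)^{-O(\kappa\log2\kappa)}d\log n$ samples. The exponent of $n$ can therefore be made $o(d)$ whenever $\eps\delta=e^{-o(d)}$.

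Some gaps remain. When $\eps^2d$ is much larger than $\log(1/\delta)$, we do not know whether the term $d\delta^{-1}\log n$ is needed. For the smaller class of models that satisfy the original condition of \cite{BMS}, our lower bound is sharp for $\delta\le(4d)^{-d}/8$, and for larger $\delta$ it can lose a factor $O(\log d)$. Also, the thresholds on $n$ in Theorems~\ref{t:main} and~\ref{t:fast}, and the constants in their running times, are very large.

\subsection{Related Work}
To our knowledge, the bounds of \cite{BMS} have remained the best available under its hypothesis. Wu, Srikant and Ni \cite{WSN} placed the algorithm in a broader family of conditional independence tests. Csisz\'ar and Talata \cite{CT} estimated neighborhoods by penalized pseudo-likelihood, and Leonardi and Carvalho \cite{LC} proved consistency of such estimators without assuming positivity.

Most later work bounds the \emph{width} of the model, which is the total strength of the interactions at a vertex. For Ising models, Santhanam and Wainwright \cite{SW} gave information-theoretic bounds. Bresler \cite{Bresler} gave an algorithm with nearly quadratic running time, and its sample complexity was improved in \cite{VMLC,KM,WSD}. For interactions on cliques of size $r$, the algorithms of Klivans and Meka \cite{KM}, Hamilton, Koehler and Moitra \cite{HKM}, and Vuffray, Misra and Lokhov \cite{VML} take time $n^{\Theta(r)}$. The table compares the results for general cliques. Its last column omits logarithms and factors that do not depend on $n$.

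\begin{center}\small
\begin{tabular}{|l|c|c|c|c|}\hline
{\bf Method} & {\bf Hypothesis} & {\bf Hard constr.} & {\bf Samples$/\log n$} & {\bf Time}\\ \hline\hline
\cite[Theorem 3]{BMS} & (BMS) & $\surd$ & $d\eps^{-2}\delta^{-4}$ & $n^{2d+1}$\\ \hline
\cite{KM,VML} & bounded width & X & exp.\ in $r\cdot$width & $n^{\Theta(r)}$, $r\le d+1$\\ \hline
Theorem~\ref{t:scan} & (BMS) & $\surd$ & $d\eps^{-2}\delta^{-1}$ & $n^{d+1}$\\ \hline
Theorem~\ref{t:main} & local & $\surd$ & $(t\eps^{-2}+d)\delta^{-1}$ & $n^{d+1}$\\ \hline
Theorem~\ref{t:fast} & local & $\surd$ & $d(\eps\delta)^{-O(\kappa\log 2\kappa)}$ & $n^{d/\kappa+1}$\\ \hline
\end{tabular}
\end{center}

The results based on width do not imply ours, since our models may have infinite width. In the other direction, they are much better than ours on weakly coupled pairwise models. Particular systems with hard constraints were treated by Bresler, Gamarnik and Shah \cite{BGS} and by Blanca, Chen, \v{S}tefankovi\v{c} and Vigoda \cite{BCSV}.

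The authors of \cite{BGS} also asked whether general models can be learned in time substantially below $n^d$. They proved a lower bound of order $n^{d/2}$ for statistical algorithms, using noisy parities, for which $\delta$ is exponentially small in $d$. Theorem~\ref{t:fast} shows that an exponent linear in $d$ can only be necessary when $\eps\delta$ is exponentially small.

Several of our tools are borrowed. The analysis of penalized likelihood through the Hellinger affinity goes back to Barron and Cover \cite{BC}. We use a lemma of Chv\'atal and Lov\'asz \cite{CL} on directed graphs, and the forest argument familiar from Bondy's theorem \cite{Bondy}. Theorem~\ref{t:fast} adapts the polynomial method for agnostic learning of conjunctions \cite{KKMS}, with a trade-off between degree and weight of the kind used in \cite{KS,KT}. The main new ingredient is Lemma~\ref{l:key}, together with the two-stage estimator built on it.

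\section{Preliminaries}
Let $G$ be a graph on a set $V$ of $n$ vertices with maximum degree at most $d$, where $d\ge2$. Let $N(v)$ be the set of neighbors of $v$, and let $\A$ be a finite alphabet of size $A\ge2$.

\begin{definition}
A random element $X$ of $\A^V$, with law $P$, is a \emph{Markov random field} on $G$ if $X_U$ and $X_W$ are conditionally independent given $X_S$ whenever $U,W,S$ are disjoint and $S$ separates $U$ from $W$ in $G$.
\end{definition}

We do not assume that $P$ is positive. An estimator receives $k$ independent copies of $X$ and the parameters $d,\eps,\delta$, and it must output $G$. Throughout, $0<\eps,\delta\le1/2$ and logarithms are natural. ``For large $n$'' means for $n\ge n_0(d,A,\eps,\delta)$. Constants implied in sample bounds are absolute. Running times count arithmetic operations, and their implied constants may depend on $d,A,\eps,\delta$.

For distributions $p,q$ on $\A$ let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. The function $h^2$ is convex in each argument, and
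\begin{equation}\label{e:hell}
\tfrac12h^2(p,q)\le\TV(p,q)\le h(p,q),\qquad
\big|\sqrt{1-p(a)}-\sqrt{1-q(a)}\big|\le h(p,q)\quad(a\in\A).
\end{equation}
The last bound is the triangle inequality on the coordinates other than $a$.

A \emph{cell} on $T\subseteq V$ is an event $\{X_T=x_T\}$, which we also view as a set of configurations. Let $u\in N(v)$ and $W\subseteq V\setminus(N(v)\cup\{v\})$. A \emph{witness} for $(v,u,W)$ is a pair of cells $C,C'$ on $N(v)\cup W$ whose assignments differ exactly at $u$ and which satisfy $P(C),P(C')\ge\delta$. We write $p_C$ and $p_{C'}$ for the laws of $X_v$ given $C$ and given $C'$.

\begin{definition}
We consider two non-degeneracy conditions.
\begin{itemize}
\item[\rm(BMS)] For all $v$, all $u\in N(v)$ and all $W$ as above with $|W|\le d$, some witness for $(v,u,W)$ has $\max_a|p_C(a)-p_{C'}(a)|\ge\eps$.
\item[\rm(L)] For all $v$, all $u\in N(v)$ and the single set $W=N(u)\setminus(N(v)\cup\{v\})$, some witness for $(v,u,W)$ has $h(p_C,p_{C'})\ge\eps$.
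\end{itemize}
\end{definition}

With strict inequalities, (BMS) is the hypothesis of \cite[Theorem 3]{BMS}. By \eqref{e:hell} it implies the local condition (L). Under (L) we fix one such witness for each ordered edge $(v,u)$ and call it the \emph{local witness}. Its two cells agree on $(N(u)\cup N(v))\setminus\{u,v\}$, and this set separates $\{u,v\}$ from all other vertices. Hence $X_{V\setminus\{u,v\}}$ has the same law $\mu$ given either cell, and
\begin{equation}\label{e:same}
P(\sigma\mid F)=\mu(\sigma_{V\setminus\{u,v\}})\,p_F(\sigma_v)\qquad\text{for }F\in\{C,C'\}\text{ and }\sigma\in F.
\end{equation}

A \emph{kernel on $U$} assigns to each $\sigma\in\A^V$ a distribution $g(\cdot|\sigma)$ on $\A$ that depends only on $\sigma_U$. Let $p_v(\cdot|\sigma)$ be the law of $X_v$ given $X_{N(v)}=\sigma_{N(v)}$, defined arbitrarily on null cells. It is a kernel on $N(v)$, and it is also the law of $X_v$ given all other spins. For $U\subseteq V\setminus\{v\}$ define the \emph{loss}
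\[
R_v(U)=\min_{g\text{ a kernel on }U}\ \E\,h^2\big(p_v(\cdot|X),g(\cdot|X)\big).
\]

\section{Lower Bound on Sample Complexity}
We bound the number of samples from below by hiding a clique whose interaction acts on a single rare configuration.

\begin{theorem}\label{t:lower}
Let $n\ge9d^2$ and $\eps\le1/8$. Consider either of the following cases:
\begin{itemize}
\item[\rm(a)] condition {\rm(L)}, with $\delta\le1/128$ and $r=\min\{d,\lfloor\log_4\frac1{8\delta}\rfloor\}$;
\item[\rm(b)] condition {\rm(BMS)}, with $\delta\le1/(128d^2)$ and $r=\min\{d,\lfloor\log_{4d}\frac1{8\delta}\rfloor\}$.
\end{itemize}
If $k\le r\log n/(4096\,\eps^2\delta)$, then every estimator fails with probability at least $1/2$ on some binary model of maximum degree at most $d$ that satisfies the condition.
\end{theorem}

\begin{remark}
In case (a) we have $r\ge t/4$. In case (b) we have $r=\Omega(t/\log d)$, and $r=d$ as soon as $\delta\le(4d)^{-d}/8$.
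\end{remark}

\begin{proof}
Note that $r\ge2$. Put $\theta=(8\delta)^{1/r}$ and $\beta=8\eps\le1$. Then $\theta\le1/4$ in case (a) and $\theta\le1/(4d)$ in case (b).

Divide the vertices into $\lfloor n/2\rfloor$ pairs, each consisting of a \emph{gate} and a \emph{site} joined by an edge. A leftover vertex is isolated and has spin $0$. Under $P_0$ the pairs are independent, and the spins (gate, site) equal $(0,0)$, $(1,0)$, $(1,1)$ with probabilities $1-2\theta$, $\theta$, $\theta$. For a set $S$ of $r$ sites define
\[
P_S(\sigma)=\frac1Z\,P_0(\sigma)\big(1+\beta\,\one\{\sigma_w=1\text{ for all }w\in S\}\big),\qquad Z=1+\beta\theta^r\le2.
\]
This law factorizes over the cliques of the graph $G_S$ obtained by adding a clique on $S$. It is therefore a Markov random field on $G_S$, whose maximum degree is $r\le d$.

We check non-degeneracy for a triple $(v,u,W)$. Let $\sigma$ equal $1$ on the connected component of $v$ and $0$ elsewhere. Obtain $\sigma'$ from $\sigma$ by changing the pair containing $u$ to $(1,0)$ if $u$ is a site, and to $(0,0)$ if $u$ is a gate. In the second case $v$ is the site of that pair. So the cells $C,C'$ that $\sigma,\sigma'$ define on $N(v)\cup W$ differ exactly at $u$.

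The component has at most $r$ pairs. Hence both cells have $P_0$-probability at least $\theta^r(1-2\theta)^{l}$, where $l$ is the number of vertices of $W$ outside the component. In case (a) we have $l=0$, and in case (b) we have $(1-2\theta)^l\ge1-2\theta d\ge1/2$. It follows that $P_S(C),P_S(C')\ge\theta^r/4=2\delta$. For the conditional laws there are three possibilities:
\begin{itemize}
\item if $u,v$ are sites, then $p_C(1)-p_{C'}(1)=\frac{1+\beta}{2+\beta}-\frac12\ge\beta/6$;
\item if $u$ is a gate, then $p_C(1)\ge1/2$ and $p_{C'}(1)=0$;
\item if $v$ is a gate, then $p_C(1)=1$ and $p_{C'}(1)=\theta/(1-\theta)\le1/3$.
\end{itemize}
The difference always exceeds $\eps$, so $P_S$ satisfies the required condition.

Now choose $S$ uniformly at random. Bounding relative entropy by the $\chi^2$ divergence gives
\[
D_{\mathrm{KL}}(P_S\|P_0)\le\frac{\beta^2\theta^r(1-\theta^r)}{Z^2}\le512\,\eps^2\delta.
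\]
The mutual information between $S$ and the samples is thus at most $512k\eps^2\delta\le\frac r8\log n$. The graphs $G_S$ are distinct, and their number is $\binom{\lfloor n/2\rfloor}r\ge(n/3d)^r\ge n^{r/2}$. By Fano's inequality the probability of success is at most
\[
\frac{\frac r8\log n+\log2}{\frac r2\log n}\le\frac14+\frac{\log2}{\log36}<\frac12.\qedhere
\]
\end{proof}

\section{Reconstruction}
We give three algorithms. The first is elementary, assumes (BMS), and works for every $n$. The second assumes only (L) and attains the rate in Theorem~\ref{t:lower}(a), up to the additive term. The third also assumes only (L), and uses more samples in order to run faster.

\subsection{Reconstruction by a Single Scan}

\begin{theorem}\label{t:scan}
Suppose that {\rm(BMS)} holds and that
\[
k\ge\frac{16(2d+3)\log(nA)}{\eps^2\delta}.
\]
Then $G$ can be reconstructed with probability at least $1-1/n$ in $n^{d+1}k\cdot\mathrm{poly}(d,A)$ operations.
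\end{theorem}

\begin{proof}
Call a cell \emph{frequent} if it contains at least $k\delta/2$ samples. Consider a vertex $v$, a symbol $a$, and a cell $C$ on at most $2d$ vertices other than $v$. If $P(C)\ge\delta$, then by the Chernoff bound $C$ is frequent except with probability $e^{-k\delta/8}$.

Next condition on which samples lie in $C$ and apply Hoeffding's inequality to those samples. The probability that $C$ is frequent while the empirical conditional frequency $\widehat p_C(a)$ differs from $p_C(a)$ by at least $\eps/4$ is at most $2e^{-k\eps^2\delta/16}$. There are at most $(nA)^{2d+1}$ triples $(v,a,C)$. So with probability at least $1-3(nA)^{-2}\ge1-1/n$ neither failure occurs for any triple, and we assume this from now on.

Fix $v$. For $T\subseteq V\setminus\{v\}$ with $|T|\le2d$, let $\Phi(T)$ consist of the $u\in T$ for which two frequent cells $C,C'$ on $T$, differing exactly at $u$, have $\max_a|\widehat p_C(a)-\widehat p_{C'}(a)|>\eps/2$. Then
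\begin{equation}\label{e:phi}
N(v)\subseteq T\ \text{ and }\ |T\setminus N(v)|\le d\quad\Longrightarrow\quad\Phi(T)=N(v).
\end{equation}
Indeed, neighbors are included by (BMS) with $W=T\setminus N(v)$. Other vertices are excluded because for them $p_C=p_{C'}$.

Start with $U=\emptyset$ and run once through all sets $U'\subseteq V\setminus\{v\}$ of size at most $d$. At each step, replace $U$ by $\Phi(U\cup U')$ provided that this set has size at most $d$. By \eqref{e:phi}, $U$ becomes $N(v)$ when $U'=N(v)$ and does not change afterwards.

For each of the $n$ vertices there are at most $n^d$ steps. A step takes $k\cdot\mathrm{poly}(d,A)$ operations using radix sort.
\end{proof}

\subsection{General Reconstruction}

\begin{theorem}\label{t:main}
Suppose that {\rm(L)} holds, and let $t=\min\{d,\log(1/\delta)\}$. For large $n$, if
\[
k\ge10^4\Big(\frac t{\eps^2}+d\Big)\frac{\log n}\delta,
\]
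then $G$ can be reconstructed with probability at least $1-1/n$ in $O(n^{d+1}\log n)$ operations.
\end{theorem}

Together with Theorem~\ref{t:lower}(a) this gives the exact rate.

\begin{corollary}\label{c:rate}
Let $\eps\le1/8$, $\delta\le1/128$ and $\eps^2d\le\log(1/\delta)$. For large $n$, the least number of samples that allows reconstruction with probability at least $2/3$ for all models satisfying {\rm(L)} is within absolute constant factors of $t\eps^{-2}\delta^{-1}\log n$.
\end{corollary}

\begin{remark}
Given the first two assumptions of the corollary, the third holds whenever $\eps\le d^{-1/2}$ or $\delta\le e^{-d/64}$.
\end{remark}

We prepare for the proof by bounding the loss of a set that omits neighbors of $v$. Condition (L) is assumed for the rest of this subsection.

\begin{lemma}\label{l:one}
If $u\in N(v)\setminus U$ and $C,C'$ is the local witness for $(v,u)$, then
\[
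R_v(U)\ge\tfrac12\delta\,h^2(p_C,p_{C'})\ge\tfrac12\eps^2\delta.
\]
\end{lemma}

\begin{proof}
A kernel on $U$ is a function $g_z$ of $z=\sigma_{V\setminus\{u,v\}}$. By \eqref{e:same}, the cells $C$ and $C'$ contribute at least $\delta\sum_z\mu(z)[h^2(p_C,g_z)+h^2(p_{C'},g_z)]$ to its loss. The bracket is at least $\frac12h^2(p_C,p_{C'})$ by the triangle inequality.
\end{proof}

These losses need not add up over the omitted neighbors. For example, let $N(v)$ be a $d$-clique whose spins are uniform over the binary vectors with at most one $1$. Let $X_v$ have bias $\eps$ when these spins all vanish, and be fair otherwise. Then $\delta$ is of order $1/d$, and omitting all $d$ neighbors costs only $O(\eps^2\delta)$. The next lemma shows that the losses do add, up to a factor $O(t)$, over neighbors that are not needed to predict one another. Set
\[
\rho=\frac\delta{100},\qquad\gamma=\frac{\eps^2\delta}{600\,t}.
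\]

\begin{lemma}\label{l:key}
Suppose that sets $\Gamma(w)\subseteq V\setminus\{w\}$ satisfy $R_w(\Gamma(w))\le\rho$ for all $w\in V$. Let $I\subseteq N(v)\setminus\Gamma(v)$ be such that $\Gamma(u)\cap I=\emptyset$ for all $u\in I$. Then every $U\subseteq V\setminus(I\cup\{v\})$ satisfies
\[
R_v(U)\ge|I|\,\gamma.
\]
\end{lemma}

\begin{proof}
Let $j=|I|$, and assume $j\ge1$. If $t=d$, the claim follows from Lemma~\ref{l:one} because $j\le d$. So assume $t=\log(1/\delta)$, and put $\lambda=4\log(10/\delta)$. For $u\in I$ let $q_u$ be a kernel on $\Gamma(u)$ attaining $R_u(\Gamma(u))$, and define
\[
s_u(\sigma)=1-q_u(\sigma_u|\sigma),\qquad s(\sigma)=\sum_{u\in I}s_u(\sigma).
\]

Let $C_u,C_u'$ be the local witness for $(v,u)$. We first arrange that the cells $C_u$, $u\in I$, are pairwise disjoint. For each $u\in I$, draw an edge between the two elements of $\A^{N(v)}$ prescribed by $C_u$ and $C_u'$. These edges change distinct coordinates, so they form a forest. Root each tree, and exchange the names $C_u,C_u'$ where necessary so that $C_u$ corresponds to the endpoint farther from the root. These endpoints are distinct, which gives disjointness.

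For $\sigma\in C_u$, let $\sigma'\in C_u'$ be obtained by changing the spin at $u$. We call $\{\sigma,\sigma'\}$ a \emph{$u$-pair} and give it the weight
\begin{equation}\label{e:weight}
\omega=\delta\min\{P(\sigma\mid C_u),P(\sigma'\mid C_u')\}\le\min\{P(\sigma),P(\sigma')\}.
\end{equation}
Pairs of weight zero are ignored. By \eqref{e:same}, the $u$-pairs have total weight $\delta(1-\TV(p_{C_u},p_{C_u'}))$. Since $u\notin\Gamma(v)$, Lemma~\ref{l:one} gives $h^2(p_{C_u},p_{C_u'})\le2\rho/\delta=1/50$. By \eqref{e:hell}, all pairs together therefore have weight at least $0.85j\delta$. We now discard two kinds of pairs.

\medskip\noindent\emph{Pairs on which $s_u$ is small.}
Discard a $u$-pair of weight $\omega$ if one of its members $\tau$ has $P(\tau)s_u(\tau)<\omega/8$. For such a pair put $\nu=P(X_{V\setminus\{u\}}=\tau_{V\setminus\{u\}})$ and $x=1-p_u(\tau_u|\tau)$. Then $P(\tau)=\nu(1-x)$, and the other member has probability at most $\nu x$. By \eqref{e:weight},
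\[
\omega\le\nu\min\{x,1-x\}\le2\nu x(1-x)=2xP(\tau).
\]
It follows that $s_u(\tau)<x/4$, and then \eqref{e:hell} gives
\[
\nu\,h^2\big(p_u(\cdot|\tau),q_u(\cdot|\tau)\big)\ge\nu\big(\sqrt x-\sqrt{s_u(\tau)}\big)^2\ge\frac{\nu x}4\ge\frac\omega4.
\]
Different $u$-pairs have different restrictions to $V\setminus\{u\}$, so for fixed $u$ the left sides sum to at most $R_u(\Gamma(u))\le\rho$. The total weight discarded is at most $4j\rho=0.04j\delta$.

\medskip\noindent\emph{Pairs on which $s$ is large.}
Discard a $u$-pair if its member $\sigma\in C_u$ has $s(\sigma)>\lambda$. By \eqref{e:weight} and the disjointness of the $C_u$, the total weight discarded is at most $P(\mathcal B)$, where
\[
\mathcal B=\{s>\lambda\}\cap\bigcup_{u\in I}C_u.
\]
Write $I=\{u_1,\dots,u_j\}$. When $P(\sigma)>0$, let $\pi_i(\cdot|\sigma)$ be the law of $X_{u_i}$ given that $X$ agrees with $\sigma$ outside $\{u_i,\dots,u_j\}$. This is the conditional average of $p_{u_i}(\cdot|X)$. Under the same conditioning $q_{u_i}(\cdot|X)$ is constant, since $\Gamma(u_i)\cap I=\emptyset$. By convexity,
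\[
H(\sigma)=\sum_{i=1}^jh^2\big(\pi_i(\cdot|\sigma),q_{u_i}(\cdot|\sigma)\big)\qquad\text{satisfies}\qquad\E H(X)\le j\rho.
\]
By \eqref{e:hell} we have $s(\sigma)\le2\sum_i(1-\pi_i(\sigma_{u_i}|\sigma))+2H(\sigma)$. If $s(\sigma)>\lambda$ and $H(\sigma)\le\lambda/4$, then the sum here is at least $\lambda/4$, and so
\[
P(X_I=\sigma_I\mid X_{V\setminus I}=\sigma_{V\setminus I})=\prod_{i=1}^j\pi_i(\sigma_{u_i}|\sigma)\le e^{-\lambda/4}=\frac\delta{10}.
\]
On $\mathcal B$ the restriction $\sigma_I$ takes at most $j$ values. Summing over these values and over $\sigma_{V\setminus I}$, and applying Markov's inequality to $H$, we obtain
\[
P(\mathcal B)\le\frac{j\delta}{10}+\frac{4j\rho}\lambda\le0.11j\delta.
\]

\medskip\noindent\emph{The remaining pairs.}
These have total weight at least $j\delta/2$. Changing the spin at $u\in I$ does not affect $s_{u'}$ for $u'\in I\setminus\{u\}$. Hence both members $\tau$ of a remaining $u$-pair satisfy
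\[
s(\tau)\le\lambda+1\qquad\text{and}\qquad\omega\le8P(\tau)s_u(\tau).
\]
Let $g$ be a kernel on $U$ and put $\xi(\tau)=h^2(p_v(\cdot|\tau),g(\cdot|\tau))$. On the two members of a $u$-pair, $g$ takes the same value, while $p_v$ takes the values $p_{C_u}$ and $p_{C_u'}$. Thus $\xi(\sigma)+\xi(\sigma')\ge\eps^2/2$. A configuration belongs to at most one $u$-pair for each $u$, so
\[
\frac{j\eps^2\delta}4\le\sum_{\text{remaining pairs}}\omega\,\big(\xi(\sigma)+\xi(\sigma')\big)\le8\sum_{\tau:\,s(\tau)\le\lambda+1}P(\tau)s(\tau)\xi(\tau)\le8(\lambda+1)\,\E\,\xi(X).
\]
Since $32(\lambda+1)\le600\log(1/\delta)$ for $\delta\le1/2$, the lemma follows.
\end{proof}

We will find sets $I$ of this kind using the following fact.

\begin{lemma}[Chv\'atal and Lov\'asz \cite{CL}]\label{l:kernel}
Every finite directed graph without loops has a set $I$ of vertices, spanning no arc, from which every vertex can be reached by a directed path of length at most two.
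\end{lemma}

\begin{proof}
Delete a vertex $x$ and its out-neighbors, and obtain a set $I'$ for the remaining graph by induction. Take $I=I'$ if there is an arc from $I'$ to $x$, and $I=I'\cup\{x\}$ otherwise.
\end{proof}

Next we relate losses to likelihoods. Given a batch of samples $X^1,\dots,X^m$ and a set $U\subseteq V\setminus\{v\}$, let
\[
\Lh_v(U)=\max_{g\text{ a kernel on }U}\prod_{i=1}^mg(X_v^i|X^i),\qquad
\Lambda_v(U)=\frac{\Lh_v(U)}{\prod_{i=1}^mp_v(X_v^i|X^i)}.
\]
The maximum is attained by the empirical conditional frequencies, which we take to be uniform on unobserved cells. Note that $\Lambda_v(U)\ge1$ whenever $U\supseteq N(v)$. In the next two lemmas $n$ is large, the sets are fixed before the batch is drawn, and both $m/\log n$ and the sizes of the sets are bounded in terms of $d,A,\eps,\delta$.

\begin{lemma}\label{l:lik}
We have $\E\Lambda_v(U)\le n$ and $\E\sqrt{\Lambda_v(U)}\le n\,e^{-mR_v(U)/2}$.
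\end{lemma}

\begin{proof}
The maximizing kernel is determined by $A^{|U|+1}$ counts. It therefore lies in a fixed family of at most $(m+1)^{A^{|U|+1}}\le n$ kernels. For each fixed kernel $g$ on $U$,
\[
\E\,\frac{g(X_v|X)}{p_v(X_v|X)}\le1,\qquad
\E\sqrt{\frac{g(X_v|X)}{p_v(X_v|X)}}=1-\frac12\E\,h^2\big(p_v(\cdot|X),g(\cdot|X)\big)\le e^{-R_v(U)/2}.
\]
Multiply over the independent samples, and bound the maximum over the family by the sum.
\end{proof}

\begin{lemma}\label{l:prune}
Let $N(v)\subseteq S\subseteq V\setminus\{v\}$ and $m\ge32\eps^{-2}\delta^{-1}\log n$. With probability at least $1-2n^{-3}$,
\[
N(v)=\big\{u\in S:\ \Lh_v(S)>n^4\,\Lh_v(S\setminus\{u\})\big\}.
\]
\end{lemma}

\begin{proof}
If a non-neighbor is included, then $\Lambda_v(S)>n^4$. By Lemma~\ref{l:lik} and Markov's inequality this has probability at most $n^{-3}$. If a neighbor $u$ is left out, then $\sqrt{\Lambda_v(S\setminus\{u\})}\ge n^{-2}$. By Lemmas~\ref{l:one} and~\ref{l:lik} this has probability at most $n^3e^{-m\eps^2\delta/4}\le n^{-5}$ for each such $u$.
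\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The algorithm has three stages. They use independent batches of sizes
\[
m_1=\Big\lceil\frac{200(d+4)\log n}\delta\Big\rceil,\qquad
m_2=\Big\lceil\frac{12\log n}\gamma\Big\rceil,\qquad
m_3=\Big\lceil\frac{32\log n}{\eps^2\delta}\Big\rceil,
\]
whose sum is at most $k$.

\medskip\noindent\emph{Stage 1: coarse neighborhoods.}
For each $w\in V$, let $\Gamma(w)$ maximize $\Lh_w(U)$ over the at most $n^d$ sets $U\subseteq V\setminus\{w\}$ with $|U|\le d$. Since $N(w)$ is a candidate, $\Lambda_w(\Gamma(w))\ge1$. Lemma~\ref{l:lik} and a union bound give
\[
\Pr\big(R_w(\Gamma(w))>\rho\big)\le n^{d+1}e^{-m_1\rho/2}\le n^{-3}.
\]
We condition on the first batch and assume that $R_w(\Gamma(w))\le\rho$ for all $w$.

\medskip\noindent\emph{Stage 2: weighted likelihood.}
Draw an arc from each $w$ to every vertex of $\Gamma(w)$. Let $D(w)$ be the set of vertices reachable from $w$ in at most two steps, so that $w\in D(w)$ and $|D(w)|\le1+d+d^2\le2d^2$. Say that a tuple $(w_1,\dots,w_d)\in V^d$ \emph{covers} $U$ if $U\subseteq D(w_1)\cup\dots\cup D(w_d)$. Let $M(U)$ be the number of tuples that cover $U$. It is positive whenever $|U|\le d$. For each $v$, let $\widehat U$ maximize
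\[
M(U)^2\,\Lh_v\big(U\cup\Gamma(v)\big)
\]
over the sets $U\subseteq V\setminus(\Gamma(v)\cup\{v\})$ with $|U|\le d$, using the second batch.

Put $K=N(v)\setminus\Gamma(v)$. We claim that $\widehat U\supseteq K$ with probability at least $1-n^{-3}$. The set $K$ is a candidate and $\Lambda_v(K\cup\Gamma(v))\ge1$. So $\widehat U=U$ forces $\sqrt{\Lambda_v(U\cup\Gamma(v))}\ge M(K)/M(U)$, and Lemma~\ref{l:lik} yields
\begin{equation}\label{e:choose}
\Pr(\widehat U=U)\le\frac{M(U)}{M(K)}\,n\,e^{-m_2R_v(U\cup\Gamma(v))/2}.
\end{equation}

Fix a proper subset $T$ of $K$. Apply Lemma~\ref{l:kernel} to the directed graph induced on $K\setminus T$, obtaining a set $I$ of size $j\ge1$. By Lemma~\ref{l:key}, every candidate $U$ with $U\cap K=T$ satisfies
\begin{equation}\label{e:loss}
R_v\big(U\cup\Gamma(v)\big)\ge j\gamma.
\end{equation}

It remains to bound the total weight of these candidates. A tuple that covers a superset of $T$ also covers $T$, and each tuple covers at most $2^{2d^3}$ sets. Hence $\sum_{U\supseteq T}M(U)\le2^{2d^3}M(T)$.

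Now take any tuple that covers $T$. Some $|T|$ of its entries already cover $T$, and $|T|+j\le|K|\le d$. Overwrite $j$ of the other entries by the elements of $I$. The new tuple covers $K$, because $K\setminus T\subseteq\bigcup_{u\in I}D(u)$. The old tuple is determined by the new one, the set of overwritten positions, and the $j$ erased entries. Therefore $M(T)\le2^dn^jM(K)$, and
\begin{equation}\label{e:count}
\sum_{U\supseteq T}\frac{M(U)}{M(K)}\le2^{2d^3+d}\,n^j.
\end{equation}

Combining \eqref{e:choose}, \eqref{e:loss} and \eqref{e:count} gives
\[
\Pr(\widehat U\cap K=T)\le2^{2d^3+d}\,n^{j+1}\,n^{-6j}\le2^{2d^3+d}\,n^{-4}.
\]
There are at most $2^d$ choices of $T$, so the claim holds for large $n$.

\medskip\noindent\emph{Stage 3: pruning.}
If Stage 2 succeeds at $v$, then $S=\widehat U\cup\Gamma(v)$ contains $N(v)$ and has at most $2d$ elements. Lemma~\ref{l:prune}, applied to the third batch, recovers $N(v)$ from $S$. Over all vertices and all three stages, the probability of failure is at most $4n^{-2}\le1/n$.

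\medskip
As for the running time, all values $M(U)$ can be tabulated in one pass over the $n^d$ tuples. Each vertex then requires $O(n^d)$ likelihoods, and each likelihood is computed from the counts in $O(\log n)$ operations.
\end{proof}

\begin{remark}
The proof uses the size of $n$ only through the inequalities $(m_i+1)^{A^{2d+1}}\le n$ and $2^{2d^3+2d}\le n$. The term $d\delta^{-1}\log n$ comes entirely from Stage 1, which does not involve $\eps$.
\end{remark}

\subsection{Non-degeneracy of Dilute Models}
Since (BMS) implies (L), our theorems apply to all the examples verified in \cite{BMS}. The gain from replacing $d$ by $t$ is largest when $\delta$ is polynomial in $1/d$. This happens for lattice gases of low density. Below, $\mathbf 0$ is the all-zero configuration and $\mathbf e_u$ has a single $1$, at $u$.

\begin{proposition}\label{p:dilute}
Let $\A=\{0,1\}$, $c\ge1$ and $d\ge2c$. Suppose that for all $v$, all $\sigma$ and all $u\in N(v)$,
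\[
p_v(1|\sigma)\le\frac cd,\qquad p_v(1|\mathbf 0)\ge\frac1{cd},\qquad p_v(1|\mathbf e_u)\le\frac12\,p_v(1|\mathbf 0).
\]
Then {\rm(L)} holds with $\eps^2=1/(12cd)$ and $\delta=16^{-c}/(cd)$.
\end{proposition}

\begin{proof}
Fix $u\in N(v)$ and let $T=(N(u)\cup N(v))\setminus\{u\}$. Revealing the spins in $T$ one at a time gives $P(X_T=0)\ge(1-c/d)^{2d}\ge16^{-c}$. Given $X_T=0$, each value of $X_u$ has probability at least $1/(cd)$. So the cells $C,C'$ defined by $\mathbf 0$ and $\mathbf e_u$ on $(N(u)\cup N(v))\setminus\{v\}$ form a witness. Finally,
\[
h^2(p_C,p_{C'})\ge(1-2^{-1/2})^2\,p_v(1|\mathbf 0)\ge\frac1{12cd}.\qedhere
\]
\end{proof}

The hardcore model with fugacity $1/d$ is one example. The proposition also allows interactions of every order up to $d+1$, hard or soft. For fixed $c$, Theorem~\ref{t:main} uses $O(d^2\log d\,\log n)$ samples on these models. In condition (BMS) both parameters are at most $c/d$, so the bound of \cite{BMS} is at least of order $d^7\log n$.

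\subsection{An Algorithm with Exponent $O(\sqrt{d\log(1/\eps\delta)})$}
So far we have enumerated all sets of $d$ vertices. This can be avoided because the indicator of a witnessing cell is a conjunction, and conjunctions are close to polynomials of low degree. We use the following result of Buhrman, Cleve, de Wolf and Zalka \cite{BCWZ}; see also \cite[Theorem 1]{dW}.
\begin{quote}
There is an absolute integer $c_0\ge1$ such that, whenever $2^{-b}\le\eta\le1/3$, some real multilinear polynomial of degree at most $c_0\sqrt{b\log(1/\eta)}$ is within $\eta$ of $z_1z_2\cdots z_b$ at every point of $\{0,1\}^b$.
\end{quote}

\begin{theorem}\label{t:fast}
There is an absolute constant $c_1$ with the following property. Suppose that {\rm(L)} holds and that $\kappa\ge1$ is an integer with $c_1\kappa^2\log(1/\eps\delta)\le d$. For large $n$, if
\[
k\ge(\eps\delta)^{-c_1\kappa\log(2\kappa)}\,d\log n,
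\]
then $G$ can be reconstructed with probability at least $1-1/n$ in $O(n^{d/\kappa+1}\log n)$ operations.
\end{theorem}

\begin{remark}
The largest admissible $\kappa$ gives the exponent $O(\sqrt{d\log(1/\eps\delta)})$. If no $\kappa$ is admissible, then Theorem~\ref{t:main} already has such an exponent. For the models of Proposition~\ref{p:dilute} with fixed $c$, the exponent is $O(\sqrt{d\log d})$.
\end{remark}

\begin{proof}
Put
\[
\eta=\frac{\eps^2\delta}{13},\quad\ell=\lceil\log(1/\eta)\rceil,\quad b=(4c_0\kappa)^2\ell,\quad\Delta=\frac b{4\kappa},\quad Q=2(8e\kappa)^\Delta,\quad\alpha=\frac\eta Q.
\]
Then $2^{-b}\le\eta\le1/3$, and $b\le d$ if $c_1$ is large enough. The polynomial quoted above has degree at most $c_0\sqrt{b\ell}=\Delta$ and is bounded by $2$ on $\{0,1\}^b$. By M\"obius inversion each of its coefficients is at most $2^{\Delta+1}$ in absolute value. The absolute values therefore sum to at most $2^{\Delta+1}(eb/\Delta)^\Delta=Q$.

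Call a cell \emph{small} if it is on at most $d/\kappa$ vertices. Given a cell $C$ on at most $2d$ vertices, split its vertices into $b$ groups of size at most $4d/b$, allowing empty groups. Substitute for $z_i$ the indicator that the $i$th group has its prescribed spins. Each monomial becomes the indicator of a cell on at most $4d\Delta/b=d/\kappa$ vertices. We obtain
\begin{equation}\label{e:approx}
\Big\|\one_C-\sum_Fa_F\one_F\Big\|_\infty\le\eta,\qquad\sum_F|a_F|\le Q,
\end{equation}
where the $F$ are small cells that involve only vertices of $C$.

Draw a first batch of $O(\alpha^{-4}d\log n)$ samples, and write $\widehat\E$ for the empirical mean. Consider all events $F\cap\{X_v\in B\}$, where $v\in V$, $B\subseteq\A$, and $F$ is a cell on at most $2d$ vertices. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$ all their empirical probabilities are accurate to within $\alpha^2/6$. Assume that this holds.

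Fix $v$. For each $B\subseteq\A$ let $Y=\one\{X_v\in B\}$, and run the following greedy least squares procedure starting from $f=0$. As long as some small cell $F$ not involving $v$ has $|\widehat\E[(Y-f)\one_F]|\ge\alpha/2$, add $\pm(\alpha/2)\one_F$ to $f$, with the sign of this correlation.

Each step lowers $\widehat\E(Y-f)^2$ by at least $\alpha^2/4$, so there are at most $4/\alpha^2$ steps. At the end, $Y-f$ is a combination of indicators whose coefficients have absolute sum at most $1+2/\alpha\le3/\alpha$. The intersection of two small cells is empty or is a cell on at most $2d$ vertices. Hence the accuracy of the empirical probabilities gives
\[
\E(Y-f)^2\le1+\frac9{\alpha^2}\cdot\frac{\alpha^2}6\le4,\qquad
\big|\E[(Y-f)\one_F]\big|\le\frac\alpha2+\frac3\alpha\cdot\frac{\alpha^2}6=\alpha
\]
for every small cell $F$ not involving $v$. By \eqref{e:approx}, every cell $C$ on at most $2d$ vertices other than $v$ then satisfies
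\begin{equation}\label{e:resid}
\big|\E[(Y-f)\one_C]\big|\le Q\alpha+2\eta=3\eta<\frac{\eps^2\delta}4.
\end{equation}

Let $S$ be the set of all vertices of the cells that were selected for some $B$. Then $|S|\le2^A\cdot4d/\alpha^2$, which does not depend on $n$. We claim that $N(v)\subseteq S$. Suppose that $u\in N(v)\setminus S$, and let $C,C'$ be the local witness for $(v,u)$. By \eqref{e:hell} there is a set $B$ with $p_C(B)-p_{C'}(B)\ge\eps^2/2$. The corresponding $f$ depends on neither $X_u$ nor $X_v$, so \eqref{e:same} gives $\E[f\mid C]=\E[f\mid C']$. Thus one of $|\E[Y-f\mid C]|$ and $|\E[Y-f\mid C']|$ is at least $\eps^2/4$. Both cells have probability at least $\delta$, which contradicts \eqref{e:resid}.

A second batch and Lemma~\ref{l:prune} now recover $N(v)$ from $S$. The total probability of failure is at most $3n^{-2}\le1/n$. The sample bound follows from $\log(1/\alpha)=O(\kappa\log(2\kappa)\log(1/\eps\delta))$. For each vertex the number of greedy steps is bounded independently of $n$, and each step examines $O(n^{d/\kappa})$ cells at a cost of $O(\log n)$ per cell.
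\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BC} A.~Barron and T.~Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{BCSV} A.~Blanca, Z.~Chen, D.~\v{S}tefankovi\v{c} and E.~Vigoda. Structure learning of $H$-colorings. arXiv:1708.05118.
\bibitem{Bondy} J.~A.~Bondy. Induced subsets. \emph{J. Combin. Theory Ser. B} 12, 1972.
\bibitem{Bresler} G.~Bresler. Efficiently learning Ising models on arbitrary graphs. \emph{STOC}, 2015.
\bibitem{BGS} G.~Bresler, D.~Gamarnik and D.~Shah. Structure learning of antiferromagnetic Ising models. \emph{NIPS}, 2014. arXiv:1412.1443.
\bibitem{BMS} G.~Bresler, E.~Mossel and A.~Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. arXiv:0712.1402.
\bibitem{BCWZ} H.~Buhrman, R.~Cleve, R.~de Wolf and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. \emph{FOCS}, 1999.
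\bibitem{CL} V.~Chv\'atal and L.~Lov\'asz. Every directed graph has a semi-kernel. \emph{Hypergraph Seminar}, Lecture Notes in Math. 411, 1974.
\bibitem{CT} I.~Csisz\'ar and Z.~Talata. Consistent estimation of the basic neighborhood of Markov random fields. \emph{Ann. Statist.} 34, 2006.
\bibitem{HKM} L.~Hamilton, F.~Koehler and A.~Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. \emph{NIPS}, 2017. arXiv:1705.11107.
\bibitem{KKMS} A.~Kalai, A.~Klivans, Y.~Mansour and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.} 37, 2008.
\bibitem{KT} V.~Kanade and J.~Thaler. Distribution-independent reliable learning. \emph{COLT}, 2014. arXiv:1402.5164.
\bibitem{KM} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017. arXiv:1706.06274.
\bibitem{KS} A.~Klivans and R.~Servedio. Toward attribute efficient learning algorithms. arXiv:cs/0311042.
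\bibitem{LC} F.~Leonardi and R.~Carvalho. Structure recovery for partially observed discrete Markov random fields on graphs under not necessarily positive distributions. arXiv:1911.12198.
\bibitem{SW} N.~Santhanam and M.~Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Trans. Inform. Theory} 58, 2012.
\bibitem{VML} M.~Vuffray, S.~Misra and A.~Lokhov. Efficient learning of discrete graphical models. \emph{NeurIPS}, 2020. arXiv:1902.00600.
\bibitem{VMLC} M.~Vuffray, S.~Misra, A.~Lokhov and M.~Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. \emph{NIPS}, 2016.
\bibitem{dW} R.~de Wolf. A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions. arXiv:0802.1816.
\bibitem{WSN} R.~Wu, R.~Srikant and J.~Ni. Learning loosely connected Markov random fields. arXiv:1204.5540.
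\bibitem{WSD} S.~Wu, S.~Sanghavi and A.~Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. \emph{NeurIPS}, 2019. arXiv:1810.11905.
\end{thebibliography}

\end{document}
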